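# A Markov-Modulated $(s,S)$ Retrial Inventory System with an Unspecified Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $(s,S)$ inventory system with retrials, an unreliable server and instantaneous replenishment, whose positive exponential rates are modulated by a finite Markov chain of unspecified generator. For a fixed stationary law of the chain, the attainable service capacities form, outside an explicit degenerate case, an open interval whose endpoints are given by set partitions of the states. Deciding whether some generator makes the system stable, or unstable, is strongly NP-complete. If several states may share one regime of rates, each endpoint is instead given by a convex quadratic program. The system is stable in every finite Markov environment exactly when each regime is stable and each pair of regimes satisfies a square-root inequality. In that case we determine which geometric moments of the orbit size are bounded uniformly over environments.

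## 1 Introduction

The $(s,S)$ policy goes back to Arrow, Harris and Marschak [1]. Feldman [7] placed it in a random environment, and Artalejo, Krishnamoorthy and Lopez-Herrero [2] allowed blocked demands to retry. Cordeiro, Chen, Larrain-Hubach and Abramson [4] combined these features with server failures, building on the retrial queue of Cordeiro and Kharoufeh [5].

For the $M/M/1$ queue in a random environment, stability depends on the environment generator $Q$ only through its stationary law $p$ (Neuts [13]). The criterion stated in [4, Theorem 2] has the same feature. With arrival, service, failure and repair rates $\lambda_i,\mu_i,\xi_i,\alpha_i$ in regime $i$, it reduces to
$$\sum_i p_i\lambda_i(\alpha_i+\xi_i)<\sum_i p_i\alpha_i\mu_i. \tag{1}$$
This criterion is not valid in general, as Section 6.2 shows. The server carries its condition from one regime into the next, so the order and speed of the regimes matter.

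When $Q$ is known, the usual drift method [6, 11] compares the mean arrival rate with a service capacity. We use that test as a tool and claim no novelty for it. Our question is the one that the form of Eqn. (1) suggests: *what do the regimes and their time fractions determine when $Q$ is unknown?* We have not found this question in the literature. We answer it at three levels of knowledge.

1. If the environment has one state per regime and law $p$, the extreme capacities are approached by partitioning the regimes, switching quickly within blocks and slowly between them (Theorem 2). The associated stability questions are strongly NP-complete (Theorem 6).
2. If only the time fractions of the regimes are known, the extremes are given by two convex quadratic programs (Theorem 3).
3. If only the regimes are known, stability in all environments has a closed-form pairwise criterion (Theorem 4). When it holds, the worst geometric decay rate of the orbit is also determined by pairs (Theorem 5).

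The closest earlier work lies outside queueing theory. For reversible chains, Pilavcı et al. [14], using the random forests of Avena and Gaudillière [3], write a resolvent as a mixture of block averages. This gives the bounds in Theorem 1, in non-strict form, for reversible $Q$. A nonreversible resolvent is not such a mixture, and our argument is different.

The optimization problem reached in Theorem 3 is the information disclosure problem of Rayo and Segal [15], who identified the role of pairwise pooling. Our quadratic program is a finite form of the dual problem of Kramkov and Xu [12, Lemma 3.1 and Theorem 3.2]. What is new here is that these problems describe the capacity exactly. When only the repair rate varies, the availability of the server obeys the bottleneck equation of Sadeghi et al. [16] and Katriel [10], for which a constant rate is optimal. One step of Theorem 5 is a version of the theorem of Gurvits, Shorten and Mason [9] on planar positive switched systems.

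Section 2 proves the result on resolvents, and Section 3 describes the model. Section 4 treats stability and Section 5 the steady-state orbit size. Section 6 contains the complexity result and an example.

## 2 Resolvents and Block Averages

Let $\mathcal S=\{1,\dots,m\}$. Fix a positive probability vector $p$, positive weights $w$, and vectors $c,r\in\mathbb R^m$. Write $\langle c,a\rangle=\sum_z w_zc_za_z$ and $w(B)=\sum_{z\in B}w_z$.

Let $\mathcal Q(p)$ be the convex set of irreducible generators with $pQ=0$. For $Q\in\mathcal Q(p)$, put $f_{yz}=p_yq_{yz}$ and define $a=a(Q)$ by
$$w_z(r_z-a_z)=\sum_{y\ne z}(f_{zy}a_z-f_{yz}a_y)=\sum_{y\neq z}f_{yz}(a_z-a_y),\qquad z\in\mathcal S. \tag{2}$$
The system is strictly diagonally dominant, so $a(Q)$ is unique and continuous in $Q$. Evaluating Eqn. (2) at a largest and a smallest entry of $a$ gives $\min r\le a_z\le\max r$.

For a partition $\mathcal P$ of $\mathcal S$, let $r^{\mathcal P}$ be the vector obtained by replacing $r$ on each block by its $w$-weighted average there.

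**Theorem 1.** *If $c$ or $r$ is constant, then $\langle c,a(Q)\rangle=\langle c,r\rangle$ for every $Q\in\mathcal Q(p)$. Otherwise the values of $\langle c,a(Q)\rangle$ form the nonempty open interval*
$$\Big(\min_{\mathcal P}\langle c,r^{\mathcal P}\rangle,\ \max_{\mathcal P}\langle c,r^{\mathcal P}\rangle\Big).$$

*Proof.* For $H\subseteq\mathcal S$ put $J_a(H)=\sum_{z\in H}w_z(r_z-a_z)$, and let
$$\mathcal K=\{a\in\mathbb R^m:\ J_a(\mathcal S)=0,\ \ J_a(\{z:a_z>t\})\ge0\ \text{ for all } t\in\mathbb R\}.$$

*Step 1: $a(Q)\in\mathcal K$.* Sum Eqn. (2) over $H$. The stationary flows into and out of $H$ are equal, so for every $t$,
$$J_{a}(H)=\sum_{z\in H,\ y\notin H}\big[f_{zy}(a_z-t)+f_{yz}(t-a_y)\big].$$
Thus $J_a(\mathcal S)=0$, and for every nonempty proper $H$,
$$\min_Ha\ge\max_{\mathcal S\setminus H}a\quad\Longrightarrow\quad J_a(H)\ge0. \tag{3}$$
By irreducibility, strict inequality on the left gives strict inequality on the right.

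The case of constant $c$ follows from $J_a(\mathcal S)=0$. For constant $r$ we have $a(Q)=r$. Assume from now on that neither vector is constant.

*Step 2: $\max_{a\in\mathcal K}\langle c,a\rangle=\max_{\mathcal P}\langle c,r^{\mathcal P}\rangle$.* Each $r^{\mathcal P}$ belongs to $\mathcal K$. For $a\in\mathcal K$, the function $J_a$ is nonnegative on the top level set of $a$ and nonpositive on the bottom one. Hence $\min r\le a_z\le\max r$, and $\mathcal K$ is bounded. It is also closed: it suffices to test values $t$ that are not entries of the limit vector, and for these the set $\{a>t\}$ is locally constant in $a$.

Given $a\in\mathcal K$, let $B_1,\dots,B_k$ be its level sets in decreasing order of value. For $j<k$ put
$$H_j=B_1\cup\dots\cup B_j,\qquad \chi_j=\frac{\mathbf 1_{B_j}}{w(B_j)}-\frac{\mathbf 1_{B_{j+1}}}{w(B_{j+1})}.$$
Adding a small multiple of $\chi_j$ to $a$ preserves the ordered level sets. Among the quantities in the definition of $\mathcal K$, it changes only $J_a(H_j)$. Therefore
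$$J_a(H_j)>0\quad\Longrightarrow\quad a\pm\varepsilon\chi_j\in\mathcal K\ \text{ for small }\varepsilon>0. \tag{4}$$

Among the maximizers of $\langle c,\cdot\rangle$ on $\mathcal K$, choose $a$ with $\langle a,a\rangle$ largest. If some $J_a(H_j)$ were positive, both vectors in Eqn. (4) would be maximizers, and one would have larger norm. So $J_a(B_j)=0$ for all $j$. This says that $a=r^{\mathcal P}$ for $\mathcal P=\{B_1,\dots,B_k\}$.

*Step 3: every $r^{\mathcal P}$ is a limit of vectors $a(Q)$.* For $y\ne z$, let $q_{yz}=np_z$ if $y$ and $z$ share a block, and $q_{yz}=p_z/n$ otherwise. This defines $Q_n\in\mathcal Q(p)$. Let $a$ be a limit point of the bounded sequence $a(Q_n)$. Dividing Eqn. (2) by $n$ shows that $a$ is constant on blocks. Summing Eqn. (2) over a block $B$ shows that $J_a(B)=0$. Hence $a=r^{\mathcal P}$.

*Step 4: no $a(Q)$ is a maximizer on $\mathcal K$.* Suppose that $a=a(Q)$ is one. It is not constant, since otherwise Eqn. (2) would give $r=a$. By the strict form of Eqn. (3) and by Eqn. (4), $\langle c,\chi_j\rangle=0$ for all $j$. So $c$ has the same weighted average on all level sets of $a$.

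Now let $a_y>a_z$ and put
$$a'=a-\varepsilon\big(\mathbf 1_{\{y\}}/w_y-\mathbf 1_{\{z\}}/w_z\big).$$
For small $\varepsilon>0$, strict inequalities between entries of $a$ persist in $a'$. Each nonempty proper set $H=\{a'>t\}$ therefore satisfies the hypothesis of Eqn. (3), and contains $y$ if it contains $z$. Thus $J_{a'}(H)\ge J_a(H)\ge0$, and $a'\in\mathcal K$. Maximality gives $c_y\ge c_z$.

Every value of $c$ on a higher level set is thus at least every value on a lower one. As the averages are equal, $c$ is constant, a contradiction.

The minimum is treated by replacing $c$ with $-c$. The values form an interval because $\mathcal Q(p)$ is convex and $a(Q)$ is continuous. ∎

The argument of Step 3 also shows that, for fixed $Q\in\mathcal Q(p)$,
$$\lim_{\kappa\downarrow0}a(\kappa Q)=r,\qquad\lim_{\kappa\to\infty}a(\kappa Q)=r^{\{\mathcal S\}}. \tag{5}$$

## 3 Model Description

There are $m$ *regimes* $i\in\mathcal S$, each with positive rates $\lambda_i,\mu_i,\xi_i,\alpha_i,\theta_i$. In regime $i$ the system of [4] operates as follows.

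- Demands arrive at rate $\lambda_i$. A demand enters service if the server is idle, and otherwise joins the orbit.
- Each demand in orbit retries at rate $\theta_i$, and succeeds if the server is idle.
- Service ends at rate $\mu_i$ and uses one item. When the stock falls to $s$, it is restored to $S$ at once.
- The server, idle or busy, fails at rate $\xi_i$. An interrupted demand joins the orbit.
- A failed server is repaired at rate $\alpha_i$ and becomes idle.

An *environment* is an exogenous irreducible Markov chain $Z$ on a finite set, each state of which is labelled by a regime. We write $\lambda_z$, and so on, for the rates in state $z$. The *regime law* $p$ lists the long-run fractions of time spent in the regimes.

An environment is *plain* if it has exactly one state per regime. Every environment becomes plain when its states are regarded as separate regimes, so every environment gives an instance of the model in [4].

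Let $\Phi$ be the Markov chain that records the orbit size $R$, the stock, the server status and $Z$. It is irreducible and nonexplosive. We call it *stable* if it is positive recurrent, and *unstable* otherwise. The symbol $\mathbb E$ denotes a steady-state mean unless stated otherwise. Put
$$d_i=\alpha_i+\xi_i,\quad r_i=\frac{\alpha_i}{d_i},\quad c_i=\frac{\mu_i}{d_i},\quad w_i=p_id_i,\quad \bar\lambda=\sum_ip_i\lambda_i.$$

Let $U\in\{\text{up},\text{down}\}$ record whether the server is operational. Then $(Z,U)$ is itself a finite irreducible Markov chain, and the *capacity* is
$$C=\mathbb E[\mu_Z\mathbf 1\{U=\text{up}\}].$$
In a plain environment, the balance equations of $(Z,U)$ say that $a_z=\mathbb P(U=\text{up}\mid Z=z)$ solves Eqn. (2). Therefore
$$C(Q)=\langle c,a(Q)\rangle. \tag{6}$$

Let $N=R+\mathbf 1\{\text{busy}\}$ be the number of demands present. For $\eta\geq1$ define, with indices in the order (up, down),
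$$A_i(\eta)=\begin{bmatrix}\lambda_i(\eta-1)-\mu_i(1-\eta^{-1})-\xi_i&\xi_i\\ \alpha_i&\lambda_i(\eta-1)-\alpha_i\end{bmatrix}.$$
For a function $v$ of $(Z,U)$, let
$$(\mathcal A_\eta v)(z,\cdot)=A_z(\eta)v(z,\cdot)+\sum_yq_{zy}v(y,\cdot).$$
The transition rules show that the generator $\mathcal L$ of $\Phi$ satisfies
$$\mathcal L[\eta^Nv]=\eta^N\big[\mathcal A_\eta v+(1-\eta^{-1})\,\mu_Z\,v\,\mathbf 1\{\text{idle}\}\big]. \tag{7}$$

**Lemma 1.** *Let $\eta>1$. The following hold in every environment.*

(a) *If $\mathcal A_\eta v=-1$ and $0\le v\le M$, then $\Phi$ is stable and $\mathbb E\eta^N\le K$, where $K$ depends only on $\eta$, $M$ and the rates of the regimes.*

(b) *If $\Phi$ is stable, then $\mathbb E[\mu_Z\mathbf 1\{\mathrm{idle}\}]=C-\bar\lambda$. If also $\mathbb E\eta^N<\infty$, the right side of Eqn. (7) has mean zero for every $v$.*

(c) *$\Phi$ is stable if and only if $\bar\lambda<C$.*

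The proof is given in the Appendix.

## 4 System Stability

For a nonzero vector $x\ge0$ indexed by the regimes, define
$$F(x)=\frac{(x\cdot\mu)(x\cdot\alpha)}{x\cdot d}.$$
When $x$ is a probability vector, $F(x)$ is the capacity of an unmodulated server with the $x$-averaged rates. Put also
$$C_0=\sum_ip_i\mu_ir_i,\qquad g_{ij}=(c_i-c_j)(r_i-r_j).$$
With $\omega_i=x_id_i$, direct expansion gives
$$\sum_ix_i\mu_ir_i-F(x)=\frac{\sum_{i<j}\omega_i\omega_jg_{ij}}{\sum_i\omega_i}. \tag{8}$$
We call this quantity the *loss* of $x$. The regimes are *degenerate* if $c$ or $r$ is constant.

For a partition $\mathcal P$ of $\mathcal S$, let $C_{\mathcal P}=\sum_{B\in\mathcal P}F(p\mathbf 1_B)$, where $p\mathbf 1_B$ equals $p$ on $B$ and zero elsewhere. Let $C_{\min}$ and $C_{\max}$ be the least and greatest of the numbers $C_{\mathcal P}$.

**Theorem 2.** *Let $p$ be positive. If the regimes are degenerate, then $C(Q)=C_0$ for all $Q\in\mathcal Q(p)$. Otherwise the capacities of the plain environments with law $p$ form the nonempty open interval $(C_{\min},C_{\max})$, and for any $s<S$:*

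1. *$\Phi$ is stable for every $Q\in\mathcal Q(p)$ if and only if $\bar\lambda\le C_{\min}$;*
2. *$\Phi$ is stable for some $Q\in\mathcal Q(p)$ if and only if $\bar\lambda<C_{\max}$.*

*Proof.* Since $w_ic_i=p_i\mu_i$ and $w_ir_i=p_i\alpha_i$, we have $\langle c,r^{\mathcal P}\rangle=C_{\mathcal P}$ and $\langle c,r\rangle=C_0$. Apply Eqn. (6), Theorem 1 and Lemma 1(c). ∎

**Corollary 1.** *Fix $\mu,\xi,\alpha$ and a positive $p$. Eqn. (1) characterizes stability for all positive $\lambda$ and all $Q\in\mathcal Q(p)$ if and only if $d$ is constant and at least one of $\alpha,\mu$ is constant.*

*Proof.* By Theorem 2, a criterion independent of $Q$ requires degeneracy, and the criterion is then $\bar\lambda<C_0$. This inequality and Eqn. (1) define the same set of positive vectors $\lambda$ only if their normals $(p_i)$ and $(p_id_i)$ are proportional. When $d$ is constant, the two inequalities coincide, and degeneracy means that $\alpha$ or $\mu$ is constant. ∎

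We next allow several states per regime. This admits phase-type regime durations and dependence between successive regimes. Define
$$G(g)=\min\Big\{\sum_iw_iu_i^2:\ u\in\mathbb R^m,\ \ u_i+u_j\ge\sqrt{g_{ij}}\ \text{ whenever }g_{ij}>0\Big\},$$
and define $G(-g)$ in the same way from $-g$.

**Theorem 3.** *Let $p$ be positive and the regimes nondegenerate. The capacities of all environments with regime law $p$ form the open interval*
$$\big(C_0-G(g),\ C_0+G(-g)\big).$$
*Each value is attained by an environment with at most $2m$ states.*

*Proof.* A partition of the states of an environment gives a decomposition $p=\sum_kx^k$, where $x^k_i$ is the stationary probability of the states in block $k$ with label $i$. Conversely, every finite decomposition into nonzero nonnegative vectors arises in this way, on the state space $\{(k,i):x^k_i>0\}$ with stationary law $(x_i^k)$.

By Theorem 2, applied with states in place of regimes, every capacity lies strictly between two numbers of the form $\sum_kF(x^k)$. Such a number equals $C_0$ minus the total loss of the decomposition. We show that the largest total loss is $G(g)$.

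*Upper bound.* Let $x\geq 0$ be nonzero and put $b=x\cdot\alpha/x\cdot d$, so that
$$\sum_ix_id_i(r_i-b)=0.$$
By successively matching positive terms with negative terms, write $x$ as a finite sum of nonnegative vectors that satisfy the same equation and have at most two nonzero entries. On all these vectors $F$ agrees with the linear function $x'\mapsto b\,(x'\cdot\mu)$. The splitting therefore preserves the total loss.

Let $u$ be feasible for $G(g)$. By the Cauchy–Schwarz inequality, a vector supported on $\{i,j\}$ has loss
$$\frac{\omega_i\omega_j}{\omega_i+\omega_j}g_{ij}\le\frac{\omega_i\omega_j}{\omega_i+\omega_j}(u_i+u_j)^2\le\omega_iu_i^2+\omega_ju_j^2. \tag{9}$$
A vector with one nonzero entry has loss zero. Summing shows that the total loss is at most $\sum_iw_iu_i^2$.

*Attainment.* Let $u$ be the minimizer. The Karush–Kuhn–Tucker conditions give multipliers $\nu_{ij}=\nu_{ji}\ge0$, supported on tight constraints, such that
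$$w_iu_i=\sum_j\nu_{ij}.$$
Hence $u\ge0$, and $\nu_{ij}>0$ implies $u_i,u_j>0$. By Carathéodory's theorem for cones, we may assume that at most $\#\{i:u_i>0\}$ pairs have $\nu_{ij}>0$.

For each such pair take the vector with $\omega_i=\nu_{ij}/u_i$ and $\omega_j=\nu_{ij}/u_j$. For each $i$ with $u_i=0$ take $p\mathbf 1_{\{i\}}$. These vectors sum to $p$ and have at most $2m$ nonzero entries in all. Their total loss is
$$\sum_{i<j:\ \nu_{ij}>0}\frac{\nu_{ij}g_{ij}}{u_i+u_j}=\sum_{i<j}\nu_{ij}(u_i+u_j)=\sum_iw_iu_i^2=G(g).$$
The same argument applied to $-g$ shows that the smallest total loss is $-G(-g)$.

On the state space just constructed, the partition into singletons has value $C_0$. Theorem 2 therefore yields every capacity in $(C_0-G(g),C_0)$. The construction for $-g$ yields every capacity in $(C_0,C_0+G(-g))$. If both intervals are nonempty, then $g$ takes both signs. Pooling a single pair then shows that $C_{\min}<C_0<C_{\max}$, so a plain environment attains $C_0$. ∎

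Finally we leave the regime law unspecified, and allow regimes to be absent. Define the margin of regime $i$ by
$$\delta_i=\frac{\mu_ir_i-\lambda_i}{d_i}.$$
Regime $i$ is stable on its own exactly when $\delta_i>0$.

**Theorem 4.** *The process $\Phi$ is stable in every environment if and only if*
$$\delta_i>0\ \text{ for all } i,\qquad\sqrt{\delta_i}+\sqrt{\delta_j}\ge\sqrt{g_{ij}}\ \text{ whenever } g_{ij}>0. \tag{10}$$
*If Eqn. (10) fails, some environment with at most two states makes $\Phi$ unstable.*

*Proof.* Assume Eqn. (10). Take any environment and discard the regimes it does not use. Note that $C_0-\bar\lambda=\sum_iw_i\delta_i$. If the remaining regimes are degenerate, then $C=C_0>\bar\lambda$. Otherwise, since $u_i=\sqrt{\delta_i}$ is feasible for $G(g)$, Theorem 3 gives
$$C>C_0-G(g)\ge C_0-\sum_iw_i\delta_i=\bar\lambda.$$

Conversely, one-state environments force $\delta_i>0$. Given $i\ne j$, put $\tau=\sqrt{\delta_i}+\sqrt{\delta_j}$. Let $x$ be supported on $\{i,j\}$ with $\omega_i=\delta_i^{-1/2}$ and $\omega_j=\delta_j^{-1/2}$. By Eqn. (8),
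$$F(x)-x\cdot\lambda=\tau-g_{ij}/\tau. \tag{11}$$
If the pair violates Eqn. (10), this is negative, and it stays negative when $x$ is normalized to a probability vector. Take a two-state generator $Q$ with this stationary law. By Eqn. (5), $C(\kappa Q)\to F(x)$ as $\kappa\to\infty$. So $\Phi$ is unstable for large $\kappa$. ∎

## 5 Steady-State Orbit Size

Stability in every environment does not by itself bound the orbit uniformly over environments. We now find exactly which geometric moments are uniformly bounded.

For a probability vector $x$, write $\lambda_x=x\cdot\lambda$, and likewise for the other rates. Put $A_x=\sum_ix_iA_i$. Then
$$\det A_x(\eta)=(1-\eta^{-1})\Delta_x(\eta),\qquad\Delta_x(\eta)=(\lambda_x\eta-\mu_x)(\lambda_x\eta-\lambda_x-\alpha_x)-\xi_x\lambda_x\eta.$$
The quadratic $\Delta_x$ is negative at $1+\alpha_x/\lambda_x$, so it has one root on each side of that point. The smaller root is
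$$\eta(x)=\frac{\lambda_x+\mu_x+d_x-\sqrt{(\lambda_x+\mu_x+d_x)^2-4\mu_x(\lambda_x+\alpha_x)}}{2\lambda_x}.$$
Let $\eta^*$ be the minimum of $\eta(x)$ over probability vectors with at most two nonzero entries.

**Theorem 5.** *Assume Eqn. (10). Then $\eta^*\ge1$, and $\eta^*>1$ if and only if all inequalities in Eqn. (10) are strict. For $\eta>1$,*
$$\sup_{\text{environments}}\mathbb E\,\eta^{R}<\infty\quad\Longleftrightarrow\quad\eta<\eta^*.$$
*If $\eta>\eta^*$, then $\mathbb E\eta^R=\infty$ in some environment with at most two states.*

*Proof.* Since $R\le N\le R+1$, we may work with $N$. Throughout, $x$ is a probability vector with at most two nonzero entries.

*Step 1: the averaged matrices.* We have $\Delta_x(1)=d_x(F(x)-\lambda_x)$. Hence $\eta(x)-1$ has the sign of $F(x)-\lambda_x$. By Eqns. (8) and (9) with $u_i=\sqrt{\delta_i}$, this difference is nonnegative, and it is positive when Eqn. (10) is strict. If a pair gives equality in Eqn. (10), then Eqn. (11) supplies an $x$ for which it vanishes. This proves the first assertion.

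The eigenvalues of $A_x(\eta)$ are real. For $1<\eta\le\eta(x)$, the determinant is nonnegative and the lower right entry is negative, so the upper left entry is negative too. Consequently, for $\eta>1$, the larger eigenvalue is negative if $\eta<\eta(x)$ and zero if $\eta=\eta(x)$. It is positive for $\eta$ slightly above $\eta(x)$, where the determinant is negative.

*Step 2: a bound along every path.* Fix $1<\eta<\eta^*$. Let $i(t)$ be any piecewise constant path of regimes. Let the row vector $\zeta(t)$ solve $\zeta'=\zeta A_{i(t)}(\eta)$, starting from $(1,0)$ or $(0,1)$. It remains nonnegative and nonzero, so we may write $\zeta=n\,(b,1-b)$ with $n>0$ and $b\in[0,1]$. Then $(\log n)'=h_{i(t)}(b)$ and $b'=\psi_{i(t)}(b)$, where
$$\begin{aligned}h_i(b)&=\lambda_i(\eta-1)-\mu_i(1-\eta^{-1})b,\\ \psi_i(b)&=\alpha_i(1-b)-\xi_ib-\mu_i(1-\eta^{-1})b(1-b).\end{aligned}$$

Fix $b$. If $\sum_ix_i\psi_i(b)=0$, then $(b,1-b)$ is a left eigenvector of $A_x(\eta)$ with eigenvalue $\sum_ix_ih_i(b)$. By Step 1, this eigenvalue is negative. Thus $h_i<0$ when $\psi_i=0$, and
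$$h_j/|\psi_j|<-h_i/\psi_i\qquad\text{when }\psi_i>0>\psi_j.$$
Choose a number $\varphi$ above every $h_j/|\psi_j|$ with $\psi_j<0$ and below every $-h_i/\psi_i$ with $\psi_i>0$. Then $h_i+\varphi\psi_i<0$ for all $i$.

These inequalities persist near $b$ and are preserved under convex combinations of values of $\varphi$. A partition of unity on $[0,1]$ therefore gives a continuous function $\varphi$ and an $\varepsilon>0$ with
$$h_i(b)+\varphi(b)\psi_i(b)\le-\varepsilon\qquad\text{for all } i \text{ and } b.$$
So $\log n(t)+\int_0^{b(t)}\varphi$ decreases at rate at least $\varepsilon$. Hence $n(t)\le e^{\|\varphi\|_\infty-\varepsilon t}$ along every path.

*Step 3: the uniform bound.* In any environment, let $i(t)$ be the regime of $Z(t)$, with $Z(0)$ fixed. The means of $\zeta(t)\mathbf 1\{Z(t)=z\}$ solve the forward linear equation with matrix $\mathcal A_\eta$. Each entry of $e^{t\mathcal A_\eta}\mathbf 1$ is therefore a mean of $n(t)$. By Step 2,
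$$v=\int_0^\infty e^{t\mathcal A_\eta}\mathbf 1\,dt$$
satisfies $\mathcal A_\eta v=-1$ and $0\le v\le e^{\|\varphi\|_\infty}/\varepsilon$. This bound does not depend on the environment, so Lemma 1(a) bounds $\mathbb E\eta^N$ uniformly.

*Step 4: sharpness.* Let $x$ attain $\eta^*$, and let $\eta\ge\eta^*$ with $\eta>1$. Since $\mathbb E\eta^N$ increases with $\eta$, we may take $\eta$ close to $\eta^*$. By Step 1, $A_x(\eta)v_0=\sigma v_0$ for a positive vector $v_0$, where $\sigma>0$ if $\eta>\eta^*$ and $\sigma=0$ if $\eta=\eta^*$.

Let $Q$ be an irreducible generator on the support of $x$ with stationary law $x$. Since $\sum_zx_z(A_z-A_x)v_0=0$, there is a $v_1$ with
$$\sum_yq_{zy}v_1(y,\cdot)=-(A_z-A_x)v_0.$$
In the environment $\kappa Q$, the function $v=v_0+v_1/\kappa$ satisfies $\mathcal A_\eta v=\sigma v_0+O(1/\kappa)$. For large $\kappa$ it is bounded below by a positive constant. If $\mathbb E\eta^N<\infty$, Lemma 1(b) gives
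$$0\ge\big(\sigma\min v_0-K_1/\kappa\big)\,\mathbb E\eta^N+K_2\big(C(\kappa Q)-\lambda_x\big),$$
with $K_1,K_2>0$ independent of large $\kappa$. The last term is positive by stability.

If $\sigma>0$, this inequality is impossible for large $\kappa$, so $\mathbb E\eta^N=\infty$. If $\eta=\eta^*>1$, then $C(\kappa Q)-\lambda_x\to F(x)-\lambda_x>0$. The inequality then forces $\mathbb E\eta^N\to\infty$ as $\kappa\to\infty$. ∎

**Corollary 2.** *Suppose that Eqn. (10) holds strictly and $1<\eta<\eta^*$. Then there is a constant $K$ such that $\mathbb P(R\ge n)\le K\eta^{-n}$ for all $n$, all environments and all thresholds $s<S$. In particular, the mean orbit size is uniformly bounded.*

*Proof.* Apply Markov's inequality. The constant in Lemma 1(a) does not involve $s$ or $S$. ∎

## 6 Optimization Study

### 6.1 Complexity

The endpoints in Theorem 3 come from convex programs. Restricting the environment to one state per regime makes the problem hard.

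**Theorem 6.** *Given positive rational rates and a positive rational law $p$, it is strongly NP-complete to decide whether some $Q\in\mathcal Q(p)$ makes $\Phi$ unstable. The same holds for deciding whether some $Q\in\mathcal Q(p)$ makes $\Phi$ stable.*

*Proof.* Degenerate instances are decided directly. For the others, Theorem 2 provides a certificate, namely a partition with $C_{\mathcal P}<\bar\lambda$ or $C_{\mathcal P}>\bar\lambda$, respectively. So both problems are in NP.

We reduce from 3-PARTITION, which is strongly NP-complete [8]. An instance consists of integers $n_1,\dots,n_{3k}\in(T/4,T/2)$ with sum $kT$, where $T$ is a positive integer. It asks whether they can be split into $k$ groups of sum $T$. Create regimes as follows.

| Regime | $w$ | $c$ | $r$ |
|---|---|---|---|
| Item $i=1,\dots,3k$ | $n_i$ | $1$ | $1/4$ |
| Anchor $j=1,\dots,k$ | $T$ | $1+j$ | $1/4+1/(2j)$ |

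With $D=2kT$, these values are realized by $p=w/D$, $\mu=Dc$, $\alpha=Dr$, $\xi=D(1-r)$ and $\theta=1$. Then $g=0$ between two items and $g=1/2$ between an item and an anchor. Between anchors $j\ne j'$,
$$g_{jj'}=-\frac{(j-j')^2}{2jj'}\le-\frac1{2k^2}.$$

By Eqn. (8), a block with total item weight $n$ and $l$ anchors has loss at most
$$\frac{n+lT}{8}-\frac{(n-lT)^2}{8(n+lT)}-\mathbf 1\{l\ge2\}\frac{T^2}{2k^2D},$$
with equality when $l\le1$. Put $\varepsilon=1/(32k^3T)$. Unless $l=1$ and $n=T$, one of the subtracted terms is at least $2\varepsilon$. The first terms sum to $D/8$ over any partition. Thus $C_0-C_{\min}=D/8$ if the instance is solvable, and $C_0-C_{\min}\le D/8-2\varepsilon$ otherwise.

Take $\lambda_i=\mu_ir_i-D/8+\varepsilon$, which is positive because $\mu_ir_i\ge D/4$. Then $\bar\lambda>C_{\min}$ exactly when the instance is solvable.

For the second problem, interchange $\alpha$ and $\xi$, which changes $g$ to $-g$. With the new $r$, take $\lambda_i=\mu_ir_i+D/8-\varepsilon$. Then $\bar\lambda<C_{\max}$ exactly when the instance is solvable. In both reductions, all numerators and denominators of the input are polynomially bounded in $k$ and $T$. ∎

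### 6.2 An Example

Consider three regimes with arbitrary positive retrial rates and
$$\mu=(3,12,39),\qquad\alpha=(1,9,3),\qquad\xi=(9,1,7),\qquad\lambda_i=\gamma\mu_ir_i.$$
Each regime alone is stable exactly when $\gamma<1$. We have $g_{12}=g_{13}=0.72$, $g_{23}=-1.62$ and $\delta=(1-\gamma)(0.03,\,1.08,\,1.17)$.

For uniform $p$, we find $C_0=7.6$ and $\bar\lambda=7.6\gamma$. Theorem 2 gives the capacity interval $(6.4,10.3)$, and Theorem 3 gives $(6,10.3)$. The resulting thresholds are all different.

| Property | Holds exactly when |
|---|---|
| Stable in every environment | $\gamma\le25/49$ |
| Stable in every environment with uniform regime law | $\gamma\le15/19$ |
| Stable in every plain environment with uniform law | $\gamma\le16/19$ |
| Eqn. (1) | $\gamma<1$ |
| Stable in some environment with uniform regime law | $\gamma<103/76$ |

For a specific case, take $\gamma=0.9$ and
$$Q=\begin{bmatrix}-60&60&0\\60&-61&1\\0&1&-1\end{bmatrix}.$$
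Substitution in Eqn. (2) verifies that $a(Q)=(0.46,0.52,0.32)$. Hence $C(Q)=6.7<6.84=\bar\lambda$, and the system is unstable although Eqn. (1) holds. By Eqn. (5), $C(\kappa Q)$ tends to $7.6$ as $\kappa\downarrow0$ and to $7.8$ as $\kappa\to\infty$. The system is therefore stabilized by either slowing down or speeding up this environment sufficiently.

## 7 Conclusion

Outside the degenerate case, the stationary law of the environment determines an interval of capacities, and we have found this interval exactly. When only the regimes are known, both guaranteed stability and the worst geometric decay rate of the orbit are determined by rapid alternation between at most two of them.

The proofs use the fact that, with instantaneous replenishment and exponential repairs, a saturated server has only two relevant conditions. Positive lead times or multi-stage repairs add further conditions, and our results make no claim about those models.

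## References

[1] K. J. Arrow, T. Harris and J. Marschak. Optimal inventory policy. *Econometrica*, 19:250–272, 1951.

[2] J. R. Artalejo, A. Krishnamoorthy and M. J. Lopez-Herrero. Numerical analysis of $(s,S)$ inventory systems with repeated attempts. *Annals of Operations Research*, 141:67–83, 2006.

[3] L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 31:1975–2004, 2018.

[4] J. Cordeiro, Y.-J. Chen, A. Larrain-Hubach and M. Abramson. A Markov-modulated $(s,S)$ inventory system with repeated calls and blocked demands. arXiv:2109.12463.

[5] J. D. Cordeiro and J. P. Kharoufeh. The unreliable $M/M/1$ retrial queue in a random environment. *Stochastic Models*, 28:29–48, 2012.

[6] J. D. Cordeiro, J. P. Kharoufeh and M. E. Oxley. On the ergodicity of a class of level-dependent quasi-birth-and-death processes. *Advances in Applied Probability*, 51:1109–1128, 2019.

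[7] R. M. Feldman. A continuous review $(s,S)$ inventory system in a random environment. *Journal of Applied Probability*, 15:654–659, 1978.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] L. Gurvits, R. Shorten and O. Mason. On the stability of switched positive linear systems. *IEEE Transactions on Automatic Control*, 52:1099–1103, 2007.

[10] G. Katriel. Optimality of constant inflow for a linear system with a bottleneck entrance. arXiv:1912.05496.

[11] V. Klimenok and A. Dudin. Multi-dimensional asymptotically quasi-Toeplitz Markov chains and their application in queueing theory. *Queueing Systems*, 54:245–259, 2006.

[12] D. Kramkov and Y. Xu. An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309.

[13] M. F. Neuts. The $M/M/1$ queue with randomly varying arrival and service rates. *OPSEARCH*, 15:139–157, 1978.

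[14] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450.

[15] L. Rayo and I. Segal. Optimal information disclosure. *Journal of Political Economy*, 118:949–987, 2010.

[16] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot and E. D. Sontag. No switching policy is optimal for a positive linear system with a bottleneck entrance. arXiv:1905.08872.

[17] R. L. Tweedie. Sufficient conditions for regularity, recurrence and ergodicity of Markov processes. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78:125–136, 1975.

## Appendix

***Proof of Lemma 1.***

(a) Let $W=\eta^N\mathbf 1\{\text{idle}\}/(N+1)$. Jumps of the environment do not change $W$, and
$$\mathcal LW=\begin{cases}-(\lambda_Z+\xi_Z+N\theta_Z)\,\eta^N/(N+1)&\text{if idle},\\ \mu_Z\,\eta^{N-1}/N&\text{if busy},\\ \alpha_Z\,\eta^N/(N+1)&\text{if failed}.\end{cases}$$
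Put $\beta=\max_i\max(\mu_i,\alpha_i)$, $L=2M\beta/\min_i\theta_i$ and $V=\eta^Nv+LW\ge0$.

For $N\ge1$ we have $LN\theta_Z/(N+1)\ge M\beta$, so the retrial term absorbs the idle term of Eqn. (7). Hence
$$\mathcal LV\le\eta^N(-1+L\beta/N)\quad(N\ge1),\qquad\mathcal LV\le(M+L)\beta\quad(N=0).$$
In particular, $\mathcal LV\le-1/2$ outside a finite set. An irreducible nonexplosive chain admitting such a nonnegative function is positive recurrent [17].

The same estimates give $2\mathcal LV\le K-\eta^N$ everywhere, with $K$ depending only on $\eta$, $M$ and the rates. Apply Dynkin's formula up to the exit time from $\{N\le n\}$ and let $n\to\infty$. From a fixed initial state, the expected value of $\int_0^t\eta^{N(t')}dt'$ is then at most $2V(\Phi(0))+Kt$. Dividing by $t$ and using Fatou's lemma gives $\mathbb E\eta^N\le K$.

(b) In a fixed environment, only the retrial rates are unbounded. The stationary flow of successful retrials is at most the flow into the busy states. This equals the flow out of them, which is finite. The mean jump rate is therefore finite, so $\mathbb E\,\mathcal Lf=0$ for bounded $f$.

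By truncation and dominated convergence, the same identity holds whenever the absolute increments of $f$ are summable against the stationary flows. Retrials change neither $N$ nor $(Z,U)$. The identity thus applies to $f=N$, and to $f=\eta^Nv$ when $\mathbb E\eta^N<\infty$. The choice $f=N$ gives
$$\bar\lambda=\mathbb E[\mu_Z\mathbf 1\{\text{busy}\}]=C-\mathbb E[\mu_Z\mathbf 1\{\text{idle}\}].$$

(c) Necessity follows from (b), because idle states have positive stationary probability.

For sufficiency, note that $\mathcal A_\eta$ is irreducible with nonnegative off-diagonal entries, and that $\mathcal A_1$ is the generator of $(Z,U)$. The Perron eigenvalue of $\mathcal A_\eta$ is simple and vanishes at $\eta=1$. Its derivative there is
$$\mathbb E[\lambda_Z-\mu_Z\mathbf 1\{U=\text{up}\}]=\bar\lambda-C.$$
If $\bar\lambda<C$, the eigenvalue is negative for $\eta$ slightly above $1$. Then $v=\int_0^\infty e^{t\mathcal A_\eta}\mathbf 1\,dt$ satisfies the hypotheses of (a), and $\Phi$ is stable. ∎
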